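# A necessary and sufficient condition for asymptotic normality of the density power divergence posterior in Vapnik–Chervonenkis models

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust posterior based on the density power divergence with tuning parameter $\alpha>0$ is known to be asymptotically normal under a uniform separation condition on the empirical objective. That condition fails in models as common as normal mixtures. We consider i.i.d. data with a bounded density and a locally regular, well identified model whose level sets have finite Vapnik–Chervonenkis density $v$. In this setting we find a condition on the tails of the prior that is necessary and sufficient for asymptotic normality. It involves only $\lfloor(1+\alpha)v\rfloor$ observations at a time, and for each $v\ge1$ this number cannot be reduced in general. For $d$-variate normal mixtures with normal–inverse Wishart priors and data close to a nondegenerate member of the model, the posterior is asymptotically normal if $\alpha d\le2$. If $\alpha d>2$ it is improper for every sample.

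**Keywords** Pseudo-posterior · Density power divergence · Bernstein–von Mises theorem · Excess mass · Normal mixtures

## 1 Introduction

A convenient way to protect Bayesian inference from outliers is to replace the log-likelihood by a robust objective. Ghosh and Basu (2016), hereafter GB, did so with the density power divergence (DPD) of Basu et al. (1998). Their main theorem states that the resulting $R^{(\alpha)}$-posterior is asymptotically normal in total variation. Besides three derivatives, it requires the empirical objective to stay uniformly below its value at the best fitting parameter, outside each neighborhood of that parameter. This is a serious restriction. If the model can place a narrow spike of small mass on an observation, as a normal mixture can, the objective is unbounded for every sample. The spike enters the posterior through the exponential of a power of its height, so even the existence of the posterior is in question.

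In this paper we will determine exactly when the Bernstein–von Mises (BVM) theorem survives. We assume a bounded true density, local regularity, identifiability, and level sets that form a Vapnik–Chervonenkis (VC) class. For proper priors that are positive and continuous at the best fitting parameter, we show that the BVM theorem holds if and only if the normalizing constant grows at most exponentially. This in turn reduces to a condition on a fixed number of observations at a time, and we find the best possible value of that number. For normal mixtures the criterion gives explicit thresholds for standard priors.

Section 2 defines the posterior and reviews earlier work. The main theorem is in Sect. 3. Section 4 shows that it is sharp and gives a modified posterior that needs no tail condition on the prior. Normal mixtures are treated in Sect. 5, and Sect. 6 concludes. The longer proofs are in the appendices.

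## 2 The robustified posterior and its normalizing constant

Let $X_1,\ldots,X_n$ be i.i.d. with distribution $G$ and density $g$ with respect to a $\sigma$-finite measure $\lambda$. The model $\{f_\theta:\theta\in\Theta\}$ need not contain $g$. Here $\Theta\subset\mathbb R^p$ is Borel, and $f_\theta(x)$ is finite and jointly measurable. Fix $\alpha>0$ and put

$$
A(\theta)=\frac1{1+\alpha}\int f_\theta^{1+\alpha}\,d\lambda,\qquad q_\theta(x)=\frac1\alpha f_\theta^\alpha(x)-A(\theta),\qquad Q_n(\theta)=\sum_{i=1}^nq_\theta(X_i).
$$

We assume that each $A(\theta)$ is finite. Let $Q(\theta)=Eq_\theta(X_1)$. The DPD is

$$
d_\alpha(g,f_\theta)=\int\ell(g,f_\theta)\,d\lambda,\qquad \ell(a,b)=b^{1+\alpha}-\frac{1+\alpha}\alpha ab^\alpha+\frac1\alpha a^{1+\alpha}.
$$

The function $\ell(a,\cdot)$ vanishes at $a$ and increases strictly as its argument moves away from $a$. For bounded $g$, the DPD differs from $-(1+\alpha)Q(\theta)$ by a constant. The best fitting parameter $\theta^g$ maximizes $Q$.

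Throughout, a *prior* is a probability density $\pi$ on $\Theta$ that is positive and continuous at $\theta^g$. The $R^{(\alpha)}$-posterior is

$$
\pi_n(\theta)=\frac{e^{Q_n(\theta)}\pi(\theta)}{m_n},\qquad m_n=\int e^{Q_n(\theta)}\pi(\theta)\,d\theta, \tag{1}
$$

provided $m_n<\infty$. For the ordinary posterior, integrating over the sample space shows that the normalizing constant is finite almost everywhere. That argument is not available for (1), and we will see that $m_n$ can be infinite.

The separation condition of GB is the following.

**(E2)** For each $\delta>0$, almost surely, $\limsup_n\sup_{\|\theta-\theta^g\|>\delta}n^{-1}\{Q_n(\theta)-Q_n(\theta^g)\}<0$.

Conditions of this kind are also assumed in the general BVM theorems of Chernozhukov and Hong (2003) and Miller (2021, Theorem 4). Miller remarks that his version is stronger than necessary and that it is unclear how to adapt the usual testing conditions to generalized posteriors. Fujisawa et al. (2026) treat Hölder posteriors, which include a DPD case, under both uniform separation and a uniform bound on the model densities. Marusic et al. (2025) take root-$n$ concentration of the posterior as a hypothesis. The concentration results of Syring and Martin (2023) and Mildner (2026) rest on exponential moments of the loss. Majumder et al. (2019) and Lee and Song (2026) extend the theorem of GB to non-homogeneous data and to time series. We know of no earlier necessary and sufficient condition for asymptotic normality of (1).

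## 3 Asymptotic normality

Let $\mathcal S$ be the class of level sets $\{x:f_\theta(x)>y\}$, with $\theta\in\Theta$ and $y>0$. Let $\Gamma(m)$ be the largest number of subsets, or *traces*, that $\mathcal S$ picks out of $m$ points. The VC density of $\mathcal S$ is

$$
v=\limsup_{m\to\infty}\frac{\log\Gamma(m)}{\log m}.
$$

By Sauer's lemma, $v$ is at most the VC dimension. We will use the following assumptions.

**(A1)** The point $\theta^g$ is interior to $\Theta$, and $E|q_{\theta^g}|<\infty$. There are a vector function $\psi$ with $E\psi=0$ and $E\|\psi\|^2<\infty$, a positive definite matrix $J$, a constant $B\ge0$ and a $G$-integrable function $W\ge0$ such that the remainder $r_h=q_{\theta^g+h}-q_{\theta^g}-h'\psi$ satisfies, as $h\to0$,

$$
Er_h=-\tfrac12h'Jh+o(\|h\|^2),\qquad E\min(r_h^2,|r_h|)=o(\|h\|^2),\qquad |r_h|\le B+\|h\|^2W.
$$

**(A2)** For each $\delta>0$, $\sup_{\|\theta-\theta^g\|>\delta}Q(\theta)<Q(\theta^g)$.

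**(A3)** The density $g$ is bounded and $v<\infty$.

Under the differentiability conditions (E1) and (E3) of GB, with a score of finite variance, Taylor's theorem gives (A1) with $\psi=\nabla q_{\theta^g}$ and $B=0$.

Pointwise derivatives are not needed, however. Suppose that the densities are uniformly bounded near $\theta^g$ and that $Q(\theta^g+h)-Q(\theta^g)=-\frac12h'Jh+o(\|h\|^2)$. Suppose also that $\theta\mapsto f_\theta^\alpha/\alpha$ is Fréchet differentiable in $L^2(G)$ at $\theta^g$, and let $\psi$ be the centered derivative. Then $Er_h^2=o(\|h\|^2)$ and $|r_h|\le\text{const}+\|h\|^2\|\psi\|^2$, so (A1) holds. This covers, for example, the Laplace location model.

Assumption (A2) concerns only the population objective. Neither (A2) nor (A3) requires a compact $\Theta$ or a bound on the model densities.

For $I\subset\{1,\ldots,n\}$, $\tau\ge0$ and a fixed integer $k\ge0$, define

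$$
Z_I(\tau)=\int\exp\Big\{\frac1\alpha\sum_{i\in I}f_\theta^\alpha(X_i)-\tau A(\theta)\Big\}\pi(\theta)\,d\theta,\qquad M_n(\tau)=\max_{|I|=k}Z_I(\tau).
$$

Put $\tilde\theta_n=\theta^g+n^{-1}J^{-1}\sum_i\psi(X_i)$. Let $\pi_n^*$ be the posterior density of $\sqrt n(\theta-\tilde\theta_n)$, and let $\phi_J$ be the $N(0,J^{-1})$ density.

**Theorem 1** *Suppose that (A1)–(A3) hold, and let $k$ be $\lfloor(1+\alpha)v\rfloor$ or any larger integer. For every prior the following are equivalent.*

*(a) $P(m_n<\infty)\to1$ and*

$$
\int|\pi_n^*(t)-\phi_J(t)|\,dt\xrightarrow{P}0. \tag{2}
$$

*(b) $P(m_n<\infty)\to1$, and the posterior mass of each neighborhood of $\theta^g$ tends to one in probability.*

*(c) $P(m_n\le e^{Cn})\to1$ for some $C<\infty$.*

*(d) $n^{-1}\log^+M_n(n)\xrightarrow{P}0$.*

*If (A2) and (A3) are replaced by (E2), the same is true with $k=0$, and then (d) always holds.*

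The proof is given in Appendix A. Condition (d) is usually checked as follows.

**Corollary 1** *Under (A1)–(A3), conclusion (a) holds if, for some $\tau<\infty$,*

$$
\int\exp\Big\{\frac k\alpha\sup_xf_\theta^\alpha(x)-\tau A(\theta)\Big\}\pi(\theta)\,d\theta<\infty. \tag{3}
$$

*More generally, for $k\ge1$ it holds if $E\{\log^+Z_{\{1,\ldots,k\}}(\tau)\}^k<\infty$ for some $\tau<\infty$.*

*Proof* For $n\ge\tau$ we have $M_n(n)\le M_n(\tau)$, which is bounded under (3). Under the moment condition,

$$
P(\log M_n(\tau)>\epsilon n)\le n^kP(\log Z_{\{1,\ldots,k\}}(\tau)>\epsilon n)\to0
$$

for each $\epsilon>0$. Thus (d) holds in both cases. □

In particular, every prior satisfies (3) if $\sup_xf_\theta^\alpha\le\text{const}\cdot(1+A(\theta))$, as in a location-scale family with a bounded kernel. The next result concerns the posterior mean $\hat\theta_n^e$.

**Theorem 2** *Under either set of assumptions in Theorem 1, suppose that $\pi$ has a finite mean and that the prior proportional to $(1+\|\theta\|)\pi(\theta)$ satisfies (d). Then $\hat\theta_n^e$ exists with probability tending to one, and $\sqrt n(\hat\theta_n^e-\tilde\theta_n)\to0$ in probability. Hence*

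$$
\sqrt n(\hat\theta_n^e-\theta^g)\xrightarrow{D}N\big(0,J^{-1}E[\psi\psi']J^{-1}\big).
$$

*Remark 1* In (2) we may replace $\tilde\theta_n$ by any estimator within $o_P(n^{-1/2})$ of it, and $J$ by any consistent estimator. Under the conditions of GB, with finite score variance, the minimum DPD estimator is such a centering. Their Theorems 1 and 2 are then the case $k=0$ above.

## 4 Tails of the prior: sharpness and a remedy

One might expect about $v$ observations to suffice in Theorem 1, or hope that propriety of the posterior is enough. Neither is true.

**Theorem 3** *Let $\alpha>0$ and $v\ge1$ be real numbers, let $k=\lfloor(1+\alpha)v\rfloor$, and let $0\le\kappa<k$. There are a correctly specified model satisfying (A1)–(A3), with VC density at most $v$, and a prior with the following properties.*

*(i) $\int\exp\{\kappa\sup_xf_\theta^\alpha(x)/\alpha\}\pi(\theta)\,d\theta<\infty$.*

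*(ii) The posterior is proper for every sample.*

*(iii) Along a subsequence, the posterior mass of a fixed neighborhood of $\theta^g$ tends to zero in probability.*

Thus the constant $k$ in (3) cannot be replaced by any smaller number. Taking $\kappa=k-1$ shows that (d) cannot be based on $k-1$ observations. The construction is in Appendix B.

The tail condition disappears after a small change in the objective. For each $\theta$, let $Q_n^-(\theta)$ be the sum of the $q_\theta(X_i)$ with the $k$ largest terms left out. Deleting the largest terms was proposed for root selection in mixture likelihoods by Seo and Kim (2012).

**Theorem 4** *Suppose that (A1)–(A3) hold, and fix an integer $k\ge\lfloor(1+\alpha)v\rfloor$. For every prior, the posterior proportional to $e^{Q_n^-}\pi$ is proper with probability tending to one and satisfies (2), with the same $\tilde\theta_n$ and $J$. If $\pi$ has a finite mean, the mean of this posterior satisfies the conclusions of Theorem 2.*

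Theorems 2 and 4 are proved at the end of Appendix A.

## 5 Illustration: normal mixtures with unknown covariances

Let $K\ge2$, and consider the densities

$$
f_\theta(x)=\sum_{j=1}^Kw_j\,\varphi(x;\mu_j,\Sigma_j),\qquad x\in\mathbb R^d,
$$

where $\varphi$ is the normal density. The weights are positive and sum to one, and the $\Sigma_j$ are arbitrary positive definite matrices. Fujisawa and Eguchi (2006) studied minimum DPD estimation in normal mixtures, including conditions that keep the objective bounded. Frazier et al. (2024) used the DPD posterior for robust clustering.

Fix $\theta_0$ with $K$ distinct components. To remove label switching, we replace each $\theta$ by its relabeling closest to $\theta_0$, with a fixed rule for ties, and we replace the prior by its image. This does not change $m_n$. Positivity and continuity at $\theta^g$ refer to the image prior. The other conditions below refer to the original one.

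**Proposition 1** *There is $\eta>0$ such that (A1)–(A3) hold for every bounded density $g$ with $\|g-f_{\theta_0}\|_{1+\alpha}<\eta$.*

This includes contamination of $f_{\theta_0}$ by a sufficiently small fixed proportion of any bounded density. The proof is in Appendix C.

**Theorem 5** *Let $g$ be as in Proposition 1. For every sample $\sup_\theta Q_n(\theta)=\infty$, so (E2) fails. Nevertheless, conclusion (a) of Theorem 1 holds if, for some $c>0$,*

$$
E_\pi\exp\big(c|\Sigma_j|^{-\alpha/2}\big)<\infty,\qquad j=1,\ldots,K. \tag{4}
$$

*Suppose further that $w,(\mu_1,\Sigma_1),\ldots,(\mu_K,\Sigma_K)$ are independent under the prior, and that $w$ has a positive density on the simplex.*

*(i) For each $j$, let $\mu_j$, $|\Sigma_j|$ and $\Sigma_j/|\Sigma_j|^{1/d}$ be independent, and let $\mu_j$ have a positive continuous density on $\mathbb R^d$. Then (4) is also necessary: if it fails, $m_n=\infty$ for every sample of every size.*

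*(ii) For each $j$, let $\Sigma_j$ be inverse Wishart. Given $\Sigma_j$, let $\mu_j$ be normal with a fixed mean and a covariance that is either fixed or proportional to $\Sigma_j$. If $\alpha d\le2$, conclusion (a) holds. If $\alpha d>2$, then $m_n=\infty$ for every sample of every size.*

*Proof* Put $s_j=|\Sigma_j|^{-\alpha/2}$. There are positive constants, depending only on $\alpha$, $d$ and $K$, such that

$$
\frac1\alpha\sup_xf_\theta^\alpha\le c_1\max_jw_j^\alpha s_j,\qquad c_2\max_jw_j^{1+\alpha}s_j\le A(\theta)\le c_3\sum_jw_j^{1+\alpha}s_j.
$$

The exponent in (3) is therefore at most

$$
\max_js_j\cdot\sup_{u\ge0}\big(kc_1u^\alpha-\tau c_2u^{1+\alpha}\big)=\text{const}\cdot\tau^{-\alpha}\max_js_j.
$$

So (4) implies (3) for large $\tau$, and Corollary 1 applies.

Now fix a sample, and let $H$ be the set of $(\mu_1,\Sigma_1)$ with $(X_1-\mu_1)'\Sigma_1^{-1}(X_1-\mu_1)\le1$. On $H$ we have $f_\theta^\alpha(X_1)/\alpha\ge c_4w_1^\alpha s_1$ for a constant $c_4>0$. Choose $0<u<1/2$ with $2unc_3\le c_4/2$, and put $a_n=c_4u^\alpha/2$. If also $u\le w_1\le2u$ and $s_j\le R$ for $j\ge2$, then

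$$
Q_n(\theta)\ge a_ns_1-nc_3KR.
$$

Hence $Q_n$ is unbounded. Under the independence assumption, taking $R$ large gives

$$
m_n\ge a_n'E_\pi\big[e^{a_ns_1}1_H\big]\quad\text{for some }a_n'>0. \tag{5}
$$

For (i), if (4) fails then it fails for all $c>0$ at one index, say $j=1$. Write $\Sigma_1=\sigma^2\Sigma_1^\circ$ with $|\Sigma_1^\circ|=1$. Restrict $\Sigma_1^\circ$ to a bounded set of positive probability, and restrict to $\sigma\le1$. The values of $\mu_1$ allowed by $H$ then lie in a fixed ball and fill a volume proportional to $\sigma^d=s_1^{-1/\alpha}$. The right side of (5) is therefore at least a positive multiple of

$$
E_\pi\big[s_1^{-1/\alpha}e^{a_ns_1}1\{s_1\ge1\}\big].
$$

This is infinite because $E_\pi e^{a_ns_1/2}=\infty$.

For (ii), put $\Omega=\Sigma_1^{-1}$. If $\alpha d\le2$, then

$$
s_1\le(\operatorname{tr}\Omega/d)^{\alpha d/2}\le1+\operatorname{tr}\Omega/d.
$$

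The trace of a Wishart matrix has a finite exponential moment. The same argument applies to each component, so (4) holds.

Suppose $\alpha d>2$. For large $b$, consider the event that all eigenvalues of $\Omega$ lie in $[b,2b]$ and $\|\mu_1-X_1\|\le(2b)^{-1/2}$. It is contained in $H$, and on it $s_1\ge b^{\alpha d/2}$. Its volume is a constant times a power of $b$, and the prior density of $(\mu_1,\Omega)$ on it is at least $e^{-Cb}$. By (5),

$$
m_n\ge a_n'\exp(a_nb^{\alpha d/2}-C'b),
$$

which tends to infinity with $b$. □

For univariate mixtures with the independent priors of part (i), a half-normal, half-Cauchy, gamma or log-normal prior on the component standard deviations gives an improper posterior for every $\alpha>0$. At the value $\alpha=0.5$ suggested by GB, the conjugate priors of part (ii) give a BVM theorem in dimensions one to four, and an improper posterior in every higher dimension.

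## 6 Concluding remarks

For locally regular, well identified VC models and a bounded true density, asymptotic normality of the $R^{(\alpha)}$-posterior is decided by the weight that the prior gives to spikes on $\lfloor(1+\alpha)v\rfloor$ observations. For $v\ge1$ this number is optimal over the class of models, although a particular model may need fewer. Standard priors for normal mixtures fall on both sides of the threshold, and deleting a fixed number of terms restores the normal limit.

Our results concern fixed dimension and convergence in probability. We have not treated mixtures with superfluous components, or contamination by point masses in continuous models.

## Appendix A: Proof of Theorem 1

We write "w.h.p." for "with probability tending to one". Events that quantify over $(\theta,y)$ are measurable in the completed probability space, by the projection theorem. Put $\Delta_n=n^{-1/2}\sum_i\psi(X_i)$, which is $O_P(1)$, and

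$$
L_n(t)=\pi\Big(\theta^g+\frac t{\sqrt n}\Big)e^{Q_n(\theta^g+t/\sqrt n)-Q_n(\theta^g)},\qquad L_n^0(t)=\pi(\theta^g)e^{t'\Delta_n-t'Jt/2}.
$$

We set $L_n(t)=0$ when $\theta^g+t/\sqrt n\notin\Theta$. Let $8c$ be the smallest eigenvalue of $J$.

The first lemma integrates pointwise moment bounds over the parameter, in the manner of Ibragimov and Has'minskii (1981).

**Lemma 1** *Under (A1) there is $\delta>0$ such that*

$$
\int_{\|t\|\le\delta\sqrt n}e^{c\|t\|^2}|L_n(t)-L_n^0(t)|\,dt\xrightarrow{P}0.
$$

*Proof* Let $a_h=r_h1\{\|h\|^2W\le1\}$ and $b_h=r_h-a_h$. For small $h$,

$$
|a_h|\le B+1,\qquad a_h^2\le(B+1)\min(r_h^2,|r_h|),\qquad |b_h|\le(B+1)\|h\|^2W1\{W>\|h\|^{-2}\}.
$$

Thus $E|b_h|$ and $Ea_h^2$ are $o(\|h\|^2)$. Since $a_h$ is bounded,

$$
Ee^{ja_h}=1-\tfrac j2h'Jh+o(\|h\|^2),\qquad j=1,2. \tag{6}
$$

Choose $\delta$ so small that, for $\|h\|\le\delta$, the bounds above hold, $\theta^g+h\in\Theta$, $\pi(\theta^g+h)\le\bar\pi<\infty$ and $Ee^{a_h}\le e^{-3c\|h\|^2}$. Require also that $(B+1)E[W1\{W>\delta^{-2}\}]<c$.

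Put $Y_n(t)=\exp\sum_ia_{t/\sqrt n}(X_i)$. Let $\mathcal E_n$ be the event that

$$
\|\Delta_n\|\le D\quad\text{and}\quad\frac{B+1}n\sum_iW(X_i)1\{W(X_i)>\delta^{-2}\}\le c.
$$

By taking $D$ large we can make $\liminf P(\mathcal E_n)$ arbitrarily close to one. For $\|t\|\le\delta\sqrt n$ we have $EY_n(t)\le e^{-3c\|t\|^2}$, and on $\mathcal E_n$ we have $L_n(t)\le\bar\pi e^{D\|t\|+c\|t\|^2}Y_n(t)$. Therefore

$$
E\Big[1_{\mathcal E_n}\int_{R<\|t\|\le\delta\sqrt n}e^{c\|t\|^2}(L_n+L_n^0)\,dt\Big]\le2\bar\pi\int_{\|t\|>R}e^{D\|t\|-c\|t\|^2}dt,
$$

which tends to zero as $R\to\infty$.

Now fix $R$. Since $W$ is integrable, $\max_iW(X_i)=o_P(n)$. So w.h.p., for all $\|t\|\le R$,

$$
L_n(t)=\pi(\theta^g+t/\sqrt n)e^{t'\Delta_n}Y_n(t).
$$

By (6), $E\{Y_n(t)-e^{-t'Jt/2}\}^2\to0$ uniformly on this ball. Fubini's theorem, the continuity of $\pi$ at $\theta^g$ and $\Delta_n=O_P(1)$ show that the integral over the ball is $o_P(1)$. □

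Let $N_n(S)$ be the number of observations in $S$. The next lemma is the VC symmetrization argument with a large second sample, a device used by Devroye (1982).

**Lemma 2** *For $0<\eta\le1/2$,*

$$
P\big(\exists S\in\mathcal S:\ G(S)\le\eta,\ N_n(S)>k\big)\le8\,\Gamma(n+\lceil1/\eta\rceil)\,(n\eta)^{k+1}.
$$

*Proof* Draw $m=\lceil1/\eta\rceil$ further observations. A given set with $G(S)\le\eta$ contains none of them with probability at least $(1-\eta)^m\ge1/8$. So the left side is at most eight times the probability that some $S\in\mathcal S$ contains more than $k$ original observations and no new one.

Condition on the pooled sample and permute it at random. There are at most $\Gamma(n+m)$ traces. A trace with more than $k$ elements falls entirely in the first $n$ positions with probability at most $\{n/(n+m)\}^{k+1}\le(n\eta)^{k+1}$. □

We also use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al. 2005, Theorem 5.1). It states that, with probability at least $1-1/n$, every $S\in\mathcal S$ satisfies

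$$
N_n(S)-nG(S)\le2\sqrt{N_n(S)\{\log\Gamma(2n)+\log4n\}}.
$$

When $v<\infty$, it follows that for each $\epsilon>0$ there is $D>0$ such that w.h.p.

$$
N_n(S)\le(1+\epsilon)nG(S)+D\log n\quad\text{for all }S\in\mathcal S. \tag{7}
$$

The main step writes $Q_n$ as an integral of empirical excess masses, in the sense of Müller and Sawitzki (1991). Counting the observations under a spike is familiar from penalized mixture likelihoods (Chen et al. 2008). Here the term $nA(\theta)$ pays for all high level sets except the very small ones, and this produces the factor $1+\alpha$. Let

$$
T_n(\theta)=\max_{|I|=k}\frac1\alpha\sum_{i\in I}f_\theta^\alpha(X_i).
$$

**Lemma 3** *Suppose that (A2) and (A3) hold and $k+1>(1+\alpha)v$. For each $\delta>0$ there is $\gamma>0$ such that w.h.p.*

$$
Q_n(\theta)-Q_n(\theta^g)\le T_n(\theta)-\gamma n\{1+A(\theta)\}\quad\text{whenever }\|\theta-\theta^g\|>\delta. \tag{8}
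$$

*Proof* Put $F(\theta)=Ef_\theta^\alpha(X_1)/\alpha$. Since $\int g^{1+\alpha}<\infty$, Young's inequality gives $F\le A/2+c_0$ for a constant $c_0$. Hence $Q=F-A\le c_0-A/2$. A convex combination of this bound and the bound in (A2) gives $\gamma>0$ with

$$
Q(\theta)-Q(\theta^g)\le-3\gamma\{1+A(\theta)\}\quad\text{whenever }\|\theta-\theta^g\|>\delta. \tag{9}
$$

Choose $\epsilon>0$ with $\epsilon(F+A)\le\gamma(1+A)$ on $\Theta$, and take $D$ from (7).

The assumption on $k$ says that $(k+1)/\alpha>(1+1/\alpha)v$. We can therefore choose $0<\beta<1/\alpha$ and $v'>v$ with $\beta(k+1)>(1+\beta)v'$. Let

$$
\eta_n=\|g\|_\infty\frac{D\log n}{\epsilon n^{1+\beta}}.
$$

Since $\Gamma(m)=O(m^{v'})$, the bound of Lemma 2 at $\eta=\eta_n$ is

$$
O\big(n^{(1+\beta)v'-\beta(k+1)}(\log n)^{k+1}\big)=o(1).
$$

So w.h.p. (7) holds and every $S\in\mathcal S$ with $G(S)\le\eta_n$ has $N_n(S)\le k$. On this event, for all $S\in\mathcal S$ and $y>0$,

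$$
(N_n(S)-k)_+\le(1+\epsilon)nG(S)+\epsilon ny\lambda(S)+D\log n\cdot1\{y\le n^\beta\}. \tag{10}
$$

Indeed, (10) follows from (7) if $y\le n^\beta$ or $\epsilon ny\lambda(S)\ge D\log n$. In the remaining case $G(S)\le\eta_n$, and the left side is zero.

Now take $S=S_y=\{f_\theta>y\}$. Tonelli's theorem gives

$$
\int_0^\infty y^{\alpha-1}(N_n(S_y)-k)_+\,dy=\frac1\alpha\sum_if_\theta^\alpha(X_i)-T_n(\theta),
$$

$$
\int_0^\infty y^{\alpha-1}G(S_y)\,dy=F(\theta),\qquad\int_0^\infty y^\alpha\lambda(S_y)\,dy=A(\theta).
$$

Multiplying (10) by $y^{\alpha-1}$ and integrating, we obtain, for all $\theta$ simultaneously,

$$
Q_n(\theta)-T_n(\theta)\le nQ(\theta)+\epsilon n\{F(\theta)+A(\theta)\}+\frac D\alpha n^{\alpha\beta}\log n.
$$

The last term is $o(n)$, and $Q_n(\theta^g)=nQ(\theta^g)+o_P(n)$. Together with (9) and the choice of $\epsilon$, this gives (8). □

The last lemma turns an exponential bound with some constant into one with every constant.

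**Lemma 4** *Suppose that $P(M_n(n)\le e^{Cn})\to1$ for some $C\ge1$. Then*

$$
P\big(M_n(\epsilon n)\le e^{\epsilon n}\big)\to1\quad\text{for every }\epsilon>0. \tag{11}
$$

*Proof* If $k=0$ then $M_n\le1$. Let $k\ge1$, $\epsilon<1$ and $m=\lfloor\epsilon n/C\rfloor$. For large $n$, split $\{1,\ldots,n\}$ into at most $b$ blocks of size at most $\lfloor m/k\rfloor$, where $b$ does not depend on $n$.

Every set of $k$ indices lies in a union of $k$ blocks. Enlarge each such union to exactly $m$ indices. The maximum of $Z_I(m)$ over the $k$-subsets of one enlarged union has the distribution of $M_m(m)$. Hence

$$
P\big(M_n(m)>e^{Cm}\big)\le b^kP\big(M_m(m)>e^{Cm}\big)\to0.
$$

Since $M_n(\tau)$ is nonincreasing in $\tau$ and $m\le Cm\le\epsilon n$, (11) follows. □

*Proof of Theorem 1* Take $\delta$ from Lemma 1, and let $U$ be the closed ball of radius $\delta$ about $\theta^g$.

Since $\tilde\theta_n\to\theta^g$ in probability, (a) implies (b).

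Under (b), Lemma 1 shows that w.h.p.

$$
m_n\le2\int_Ue^{Q_n}\pi=n^{-p/2}e^{Q_n(\theta^g)}O_P(1).
$$

Since $Q_n(\theta^g)/n\to Q(\theta^g)$, condition (c) follows.

The terms $f_\theta^\alpha(X_i)$ are nonnegative, so $M_n(n)\le m_n$. Thus (c) implies (11) by Lemma 4. Also, (11) implies (d) by monotonicity in $\tau$.

Finally assume (d). Then (11) holds by Lemma 4. Take $\gamma$ from Lemma 3 and apply (11) with $\epsilon=\gamma/2$. We find that w.h.p.

$$
\int_{\|t\|>\delta\sqrt n}L_n(t)\,dt\le n^{p/2}e^{-\gamma n}\sum_{|I|=k}Z_I(\gamma n)\le n^{p/2+k}e^{-\gamma n/2}. \tag{12}
$$

Under (E2), the integral on the left is exponentially small without Lemma 3. In both cases Lemma 1 and the normal tails of $L_n^0$ give $\int|L_n-L_n^0|\to0$ in probability. In particular, $m_n<\infty$ w.h.p.

The integral of $L_n^0$ is bounded below by a positive constant, and the normalized version of $L_n^0$ is the $N(J^{-1}\Delta_n,J^{-1})$ density. Normalizing $L_n$ and translating by $J^{-1}\Delta_n=\sqrt n(\tilde\theta_n-\theta^g)$ proves (a). □

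*Proof of Theorem 2* For $t=\sqrt n(\theta-\theta^g)$ we have $1+\|t\|\le\text{const}\cdot\sqrt n(1+\|\theta\|)$. Apply the tail estimate above to the prior proportional to $(1+\|\theta\|)\pi$, and use Lemma 1 on the ball. This gives

$$
\int(1+\|t\|)|L_n(t)-L_n^0(t)|\,dt\xrightarrow{P}0. \tag{13}
$$

The posterior mean of $t$ is therefore $J^{-1}\Delta_n+o_P(1)$. The central limit theorem completes the proof. □

*Proof of Theorem 4* The deleted terms sum to $T_n(\theta)-kA(\theta)$. At $\theta^g$ this is $o_P(n)$, since $E|q_{\theta^g}|<\infty$. By (8), w.h.p. $Q_n^-(\theta)-Q_n^-(\theta^g)\le-\gamma n/2$ for all $\theta\notin U$. The complement of $U$ is thus negligible for every prior. It is also negligible with the weight $1+\|t\|$ when $\pi$ has a finite mean.

On $U$, the deletion multiplies $L_n(t)$ by a factor $\xi_n(t)$ with

$$
|\log\xi_n(t)|\le k\max_i\big\{n^{-1/2}\|t\|\,\|\psi(X_i)\|+|r_{t/\sqrt n}(X_i)|\big\}.
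$$

We have $\max_i\|\psi(X_i)\|=o_P(\sqrt n)$ and $\max_iW(X_i)=o_P(n)$. So w.h.p. $\xi_n(t)\le e^{kB+1+c\|t\|^2/2}$ for all $\|t\|\le\delta\sqrt n$. For fixed $t$ and $\epsilon>0$, (A1) gives $nP(|r_{t/\sqrt n}|>\epsilon)\to0$. Hence $\xi_n(t)\to1$ in probability.

Now use

$$
|\xi_nL_n-L_n^0|\le\xi_n|L_n-L_n^0|+|\xi_n-1|L_n^0,
$$

and integrate over $\|t\|\le\delta\sqrt n$ with weight $1+\|t\|$. The first integral is $o_P(1)$ by Lemma 1. For the second, restrict to the event on which the bound on $\xi_n$ holds and $\|\Delta_n\|\le D$. Its expectation on that event tends to zero by dominated convergence. Letting $D$ grow shows that it is $o_P(1)$. The conclusions follow by normalization, as before. □

## Appendix B: Proof of Theorem 3

Let $g=1$ on $(0,1]$, with $\lambda$ Lebesgue measure. We first build a class of small sets that has few traces but often captures $k$ observations. Random set systems with prescribed polynomial growth appear in Bukh and Goaoc (2019); we prove the version that we need.

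*Step 1: A random family.* Fix $j\ge1$ and split $H_j=(2^{-j},2^{1-j}]$ into $u$ equal cells, where $u$ will be large. Put

$$
y=\Big(\frac{2^ju}k\Big)^{1/(1+\alpha)},\qquad n=\Big\lfloor\frac{(k-\kappa)y^\alpha}{3\alpha+2^\alpha}\Big\rfloor,\qquad\nu=\lfloor u^v\log u\rfloor.
$$

As $u\to\infty$, $n$ has exact order $u^{\alpha/(1+\alpha)}$. Draw $\nu$ sets independently, each a uniformly chosen union of $k$ distinct cells. Each set has length $y^{-1-\alpha}$.

*Step 2: Counting traces.* Put $b=\lfloor v\rfloor+1$, $\rho=b-v>0$ and $m_0=u(\log u)^{-2/\rho}$. We claim that, w.h.p. as $u\to\infty$, the family has at most

$$
\Psi(m)=D_1m^v(\log em)^{1+2v/\rho} \tag{14}
$$

traces on any $m$ points, for all $m\ge1$. Here $D_1$ depends only on $k$ and $v$. It suffices to consider points in distinct cells.

If $m\ge m_0$ and $u$ is large, then $\nu\le m^v(2\log m)^{1+2v/\rho}$, which gives (14).

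Let $m<m_0$ and fix $m$ cells. The number $Y$ of chosen sets that contain at least $b$ of these cells is binomial, with mean at most

$$
\nu2^k(m/u)^b\le2^km^v(m/u)^\rho\log u\le2^km^v(m/u)^{\rho/2}.
$$

Take $D_2=\max(2^ke,4/\rho)$. The bound $P(Y\ge z)\le(eEY/z)^z$ and $v\ge1$ give $P(Y\ge D_2m^v)\le(m/u)^{2m}$. There are at most $(eu/m)^m$ choices of cells. The total probability of failure is thus at most $\sum_{m\ge1}(em_0/u)^m$, which tends to zero. There are at most $(m+1)^v$ traces with fewer than $b$ elements, so the claim follows.

*Step 3: Capturing $k$ observations.* In a sample of size $n$, the expected number of pairs that share a cell is at most $n^2/u=o(n)$. So w.h.p. the number $O$ of occupied cells is at least $2^{-j-1}n$. Given such a sample, the probability that none of the $\nu$ sets consists entirely of occupied cells is at most

$$
\exp\Big\{-\nu\Big(\frac{O-k}u\Big)^k\Big\}\le\exp\big\{-c_ju^{v-k/(1+\alpha)}\log u\big\}
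$$

for some $c_j>0$. This tends to zero because $k\le(1+\alpha)v$.

By Fubini's theorem and Markov's inequality, for every sufficiently large $u$ there is a nonrandom family $\mathcal F_j$ of at most $\nu$ sets with two properties. It satisfies (14), and with probability at least $1-1/j$ one of its members contains at least $k$ of the $n$ observations.

Choose such a $u=u_j$, and write $y_j,n_j,\nu_j$ for the corresponding values. Since $\nu$ is polynomial in $n$, we may take $u_j$ so large that

$$
n_j>n_{j-1},\qquad y_j\ge2(1+1/\alpha),\qquad2^{j+1}\nu_je^{-n_j}\le1/j,
$$

where $n_0=0$.

*Step 4: The model.* Let $\Theta=(-1,\infty)$. For $|\theta|<1$ put $f_\theta(x)=1+\theta(2x-1)$. Assign the intervals $[l,l+1)$, $l\ge1$, one to each set in $\bigcup_j\mathcal F_j$. On the interval assigned to $S\in\mathcal F_j$, let $f_\theta$ equal $y_j$ on $S$, and elsewhere the constant in $(0,1)$ that makes it a density.

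Assumption (A1) holds with $\theta^g=0$ and $J=1/3$. On $(-1,1)$ the divergence increases strictly with $|\theta|$. For $\theta\ge1$ we have $A(\theta)\le2$ and

$$
d_\alpha(g,f_\theta)\ge y_j^{-1-\alpha}\ell(1,y_j)\ge\tfrac12.
$$

So (A2) holds.

The $H_j$ are disjoint and $\Psi(m)/m$ is nondecreasing, so $\bigcup_j\mathcal F_j$ has at most $1+\Psi(m)$ traces on $m$ points. The remaining level sets are intersections of $(0,1]$ with half-lines, and they contribute $O(m)$ traces. Thus the VC density is at most $v$.

*Step 5: The prior.* Up to normalization, let $\pi$ equal $1$ on $(-1,1)$ and $2^{-j}\nu_j^{-1}e^{-\kappa y_j^\alpha/\alpha}$ on each interval assigned to $\mathcal F_j$. Then (i) holds. A sample meets only finitely many $H_j$, so $Q_n$ is bounded above. This gives (ii).

Let $n=n_j$. On $(-1,1)$ we have $Q_n\le2^\alpha n/\alpha$. With probability at least $1-1/j$, there is an interval assigned to $\mathcal F_j$ on which $Q_n\ge ky_j^\alpha/\alpha-2n$. The posterior mass of $(-1,1)$ is then at most

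$$
2^{j+1}\nu_j\exp\Big\{\Big(2+\frac{2^\alpha}\alpha\Big)n_j-\frac{(k-\kappa)y_j^\alpha}\alpha\Big\}\le2^{j+1}\nu_je^{-n_j}\le\frac1j.
$$

This proves (iii). □

## Appendix C: Proof of Proposition 1

The set $\{(x,\theta,y):f_\theta(x)>y\}$ is definable in the real field with exponentiation. This structure is o-minimal (Wilkie 1996), and every definable family in an o-minimal structure has finite VC dimension (Laskowski 1992). Thus (A3) holds.

We will use a standard fact. If $\varphi_j$ are distinct normal densities, $P_j$ are polynomials and $\sum_jP_j\varphi_j=0$, then every $P_j$ is zero. To see this, restrict to a generic line through the origin. The nonzero polynomials remain nonzero on it, and the exponents of the $\varphi_j$ differ by nonconstant polynomials. So one term dominates the others at infinity.

First let $g=f_0:=f_{\theta_0}$, and write $Q_0$ for the population objective. On a closed ball about $\theta_0$, the $\theta$-derivatives of $f_\theta$ up to order three are bounded by $C(1+\|x\|)^6f_\theta(x)$. Those of $f_\theta^\alpha$ and $f_\theta^{1+\alpha}$ therefore have a common bound $C'e^{-c'\|x\|^2}$. In particular,

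$$
-\nabla^2Q_0(\theta_0)=\int f_0^{\alpha-1}\nabla f_{\theta_0}\nabla f_{\theta_0}'.
$$

A directional derivative of $f_\theta$ at $\theta_0$ has the form $\sum_jP_j\varphi_j$. The constant function and the scores of a normal density are linearly independent, and the weights are positive. So the $P_j$ all vanish only in the zero direction, and the displayed matrix is positive definite. Fix a small closed ball $U$ about $\theta_0$ on which $-\nabla^2Q_0$ is uniformly positive definite.

Next suppose $d_\alpha(f_0,f_{\theta_m})\to0$. Along a subsequence $\ell(f_0,f_{\theta_m})\to0$ almost everywhere. Hence $f_{\theta_m}\to f_0$ almost everywhere, and in $L^1$ by Scheffé's lemma. Pass to a further subsequence along which the weights converge.

A component with positive limiting weight is eventually dominated by a constant multiple of $f_{\theta_m}$. Its densities are therefore tight and uniformly integrable. So its mean and covariance are bounded, and the smallest eigenvalue of the covariance stays away from zero. Taking limits along a subsequence represents $f_0$ as a mixture of at most $K$ normal densities. By the standard fact, these are the components of $\theta_0$, with the same weights. Our labeling rule then gives $\theta_m\to\theta_0$ along the subsequence. Thus (A2), and hence (9), holds for $g=f_0$.

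Finally let $g$ be bounded with $\|g-f_0\|_{1+\alpha}<\eta$. Since

$$
Q(\theta)-Q_0(\theta)=\frac1\alpha\int f_\theta^\alpha(g-f_0),
$$

Hölder's inequality gives $|Q-Q_0|\le C\eta(1+A)$ on $\Theta$, and $\|\nabla^2Q-\nabla^2Q_0\|\le C\eta$ on $U$.

For small $\eta$, the first bound and (9) for $Q_0$ show that $Q$ stays a fixed amount below $Q(\theta_0)$ outside the interior of $U$. The second shows that $Q$ is strongly concave on $U$. So $Q$ has a unique maximizer $\theta^g$, interior to $U$, with negative definite Hessian, and (A2) holds. The derivative bounds and Taylor's theorem give (A1). □

## References

Basu, A., Harris, I. R., Hjort, N. L., Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 85, 549–559.

Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 323–375.

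Bukh, B., Goaoc, X. (2019). Shatter functions with polynomial growth rates. *SIAM Journal on Discrete Mathematics*, 33, 784–794.

Chen, J., Tan, X., Zhang, R. (2008). Inference for normal mixtures in mean and variance. *Statistica Sinica*, 18, 443–465.

Chernozhukov, V., Hong, H. (2003). An MCMC approach to classical estimation. *Journal of Econometrics*, 115, 293–346.

Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12, 72–79.

Frazier, D. T., Knoblauch, J., Jewson, J., Drovandi, C. (2024). Exact sampling of Gibbs measures with estimated losses. arXiv:2404.15649.

Fujisawa, H., Eguchi, S. (2006). Robust estimation in the normal mixture model. *Journal of Statistical Planning and Inference*, 136, 3989–4011.

Fujisawa, M., Adachi, M., Matsubara, T. (2026). Generalised robust Bayes for joint inference of model and contamination. arXiv:2607.25665.

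Ghosh, A., Basu, A. (2016). Robust Bayes estimation using the density power divergence. *Annals of the Institute of Statistical Mathematics*, 68, 413–437.

Ibragimov, I. A., Has'minskii, R. Z. (1981). *Statistical estimation: Asymptotic theory*. New York: Springer.

Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *Journal of the London Mathematical Society*, 45, 377–384.

Lee, J., Song, J. (2026). Robust Bayesian estimation in conditionally heteroscedastic time series models. arXiv:2602.06360.

Majumder, T., Basu, A., Ghosh, A. (2019). On robust pseudo-Bayes estimation for the independent non-homogeneous set-up. arXiv:1911.12160.

Marusic, J., Avella Medina, M., Rush, C. (2025). A theoretical framework for M-posteriors: Frequentist guarantees and robustness properties. arXiv:2510.01358.

Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

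Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research*, 22(168), 1–53.

Müller, D. W., Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. *Journal of the American Statistical Association*, 86, 738–746.

Seo, B., Kim, D. (2012). Root selection in normal mixture models. *Computational Statistics and Data Analysis*, 56, 2454–2470.

Syring, N., Martin, R. (2023). Gibbs posterior concentration rates under sub-exponential type losses. *Bernoulli*, 29, 1080–1108.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9, 1051–1094.
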